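# A Complexity Dichotomy for Nonlinear Recharging in Electric Dial-A-Ride and Fleet Scheduling Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The power that a battery accepts depends on its state of charge. Models of electric fleets usually ignore this dependence, as in the Electric Autonomous Dial-A-Ride Problem (E-ADARP), or approximate it with a piecewise-linear charging function and additional binary variables. This paper determines, for every finite family of positive piecewise-Lipschitz power curves, whether recharging along given routes can be scheduled efficiently.

The answer depends on the scarce resource. (i) When vehicles share plugs, the problem is tractable if and only if all curves are multiples of one *log-concave* curve. (ii) When they share a grid connection, it is tractable if and only if all curves are *concave*. (iii) When both limits are present, it is tractable if and only if recharging is *linear*. Tractable problems can be solved in polynomial time with an arbitrarily small increase in power. All others remain NP-hard under some fixed increase, so the equivalences assume $\mathsf P\ne\mathsf{NP}$.

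Criterion (i) also governs the minimization of excess user ride time, both for a fleet with given queues and for one vehicle that may recharge with passengers on board. Under this criterion, nonlinear recharging has an exact convex formulation with no additional integer variable. In particular, the constant-current constant-voltage model is tractable in cases (i) and (ii), whereas every nonlinear piecewise-linear charging function is NP-hard in all three.

## 1. Introduction

The E-ADARP (Bongiovanni et al., 2019) asks for routes and schedules of electric vehicles that serve ride requests under time windows and ride-time limits. Su et al. (2022) solve it by branch-and-price. They assume a constant recharging rate, which lets them express each battery level as a recharging time. They also allow any number of visits to a station, and they close by calling for a theoretical analysis of nonlinear recharging and discharging.

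Once stations are visited repeatedly, vehicles compete for plugs and for power. With a constant rate, dividing these resources among given routes is a linear program. With a real battery, the value of a minute at a plug depends on all earlier decisions. We ask for which batteries the division can still be computed efficiently.

Our starting point is to keep the time unit of Su et al. (2022) when the rate is not constant. Recharging then remains linear, and all nonlinearity moves to the arcs on which the vehicle drives. The arc constraints turn out to be convex exactly when the power curve is log-concave.

The paper makes three contributions.

- **From a theoretical perspective:** We classify five scheduling problems over all finite families of power curves (Theorem 1). Each problem is either tractable or NP-hard with a constant gap.
- **From a model perspective:** In the log-concave case, we give an exact mixed-integer convex model of the E-ADARP that uses only the integer variables of the linear model. For every other family, even $N$ fixed routes can require $N$ integer variables (Theorem 2).
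- **Insights for practice:** Piecewise linearization can turn a tractable problem into an NP-hard one. So can the addition of a second type of charger (Section 5.3).

Section 2 reviews the literature, and Section 3 states the problems and the classification. Section 4 gives the formulation and the algorithms. Section 5 proves hardness, and Section 6 concludes.

## 2. Literature Review

### 2.1. Related Literature of Routing with Nonlinear Recharging

Desaulniers et al. (2016) and Su et al. (2022) measure energy in recharging time under a constant rate. Bongiovanni et al. (2022) study the scheduling of one E-ADARP route under linear recharging.

Montoya et al. (2017) model nonlinear recharging by piecewise-linear functions. Their formulation contains both the state of charge (SoC) and the corresponding recharging time, and links the two through binary variables. This representation underlies much later work, including Froger et al. (2019) and the models with limited station capacity of Froger et al. (2022), Lam et al. (2022), and Klein and Schiffer (2022). The fixed-route charging problem in this literature is NP-hard, but it includes the choice of stations to insert. Lee (2021) handles general concave charging functions exactly in a setting where each stop supplies only the energy needed to reach the next.

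### 2.2. Related Literature of Charge Scheduling

Schaden et al. (2021) schedule SoC-dependent charging under a common power limit in discrete time. They use linear programming for concave power curves and integer programming otherwise. Löbel et al. (2024) interpolate the charge gained during a time step, within an integer program that includes plug and grid limits. They also show that linear splines of the charging function err in both directions. The sufficiency of concavity under a grid limit is essentially contained in these two works. We add a continuous-time error bound to complete the classification.

De Weerdt et al. (2018) prove that charge scheduling is strongly NP-hard when each vehicle yields an all-or-nothing reward. Their charging speeds do not depend on the SoC. Section 5.1 borrows the layout of their reduction, with one vehicle per triple and one period per element. In our problems all vehicles must be served, and the all-or-nothing behavior has to come from the power curve.

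### 2.3. Conclusion and Motivation

The hardness results above rest on discrete choices that are already present under linear recharging. They do not show what nonlinearity itself costs. To our knowledge, the log-concavity criterion, the resulting formulation, and the necessity of all three criteria are new.

## 3. Problem Description and Main Result

### 3.1. Notation and Problem Statement

The battery capacity is normalized to 1. A *curve* is a function $P:[0,1]\to[p,\bar p]$, where $0<p\le\bar p$ are rational. The value $P(q)$ is the largest power accepted at SoC $q$. We assume that $P$ is Lipschitz on each of finitely many nondegenerate intervals $[0,x_1),[x_1,x_2),\dots,[x_k,1]$. Jumps are allowed, and monotonicity is not required. Put $\kappa=\bar p/p$ and

$$\Psi_P(q)=\int_0^q\frac{dx}{P(x)},\qquad H_P=\Psi_P(1).$$

The *charging function* $\Phi_P$ is the inverse of $\Psi_P$, extended by $\Phi_P(u)=1$ for $u\ge H_P$. Recharging at full power for a time $E$ takes the SoC from $q$ to $\Phi_P(\Psi_P(q)+E)$.

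A finite family $\mathcal P$ of curves is fixed and is not part of the input. Each station $s$ has a curve $P_s\in\mathcal P$, a number of plugs $c_s$, and a grid limit $L_s$. The last two may be infinite.

Each vehicle has a given route, including its station visits. We number the nodes of a route $0,\dots,n$. The initial SoC is $q_0$, the arc leaving node $i$ consumes $b_i\in[0,1]$, and the SoC on arrival at node $i\ge1$ must be at least $\gamma_i\in[0,1]$. All input data are rational.

### 3.2. Constraints and Objectives

In the first three problems, the arrival and departure times of all visits are given. A *plan* specifies the power $r_k(t)\ge0$ drawn by each vehicle $k$ during its visits. It must respect the SoC bounds and, at every station $s$ and time $t$, the following constraints:

1. a vehicle with SoC $q$ draws at most $P_s(q)$;
2. at most $c_s$ vehicles draw power;
3. the total power is at most $L_s$.

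Recharging may be interrupted, and vehicles may use the plugs in any order. The problem of finding a plan is called **Plug** when all $L_s=\infty$, **Grid** when all $c_s=\infty$, and **Both** in general.

In the other two problems, times are decisions and there is no grid limit. A plan includes a start time $T_i\in[e_i,l_i]$ at each node and a recharging duration $E_i\ge0$, with $E_i=0$ outside stations and at the last node. Besides the SoC bounds and Constraint 1, we require:

4. $T_i+E_i+t_i\le T_{i+1}$, where $t_i\ge 0$ is the service and travel time;
5. each request respects its maximum ride time.

The objective is the total excess user ride time, which is an affine function of the $T_i$.

- In **Queue**, stations are visited without passengers, as in the E-ADARP. Each visit is assigned to a plug, and the order on each plug is given. If visit $j$ follows visit $i$ on a plug, then $T_i+E_i\le T_j$.
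- In **Onboard**, there is one vehicle, and it may recharge with passengers on board.

### 3.3. The Classification

Since $\Psi_P$ may be transcendental, we allow a tolerance. A plan is *$\varepsilon$-feasible* if it is feasible after all curves and grid limits are multiplied by $1+\varepsilon$. Time windows, ride-time limits, plug counts, and SoC bounds are never relaxed.

**Definition 1.** A problem is *tractable* if there is an algorithm, polynomial in the input size and $1/\varepsilon$ for rational $\varepsilon\in(0,1)$, that either correctly reports infeasibility or returns an $\varepsilon$-feasible plan. When there is an objective, this plan must cost no more than any feasible plan. A problem is *hard* if, for some constant $\varepsilon>0$, it is NP-hard to distinguish feasible instances from instances with no $\varepsilon$-feasible plan.

A hard problem is not tractable unless $\mathsf P=\mathsf{NP}$. For the algorithms only, we assume that $P$ and $\Psi_P$ can be evaluated at rational points to accuracy $\delta$ in time polynomial in the size of the argument and $\log(1/\delta)$. Bisection then gives the same for $\Phi_P$.

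**Definition 2.** The family $\mathcal P$ is *jointly log-concave* if all its members are constant multiples of one curve $P$ for which $\log P$ is concave.

**Theorem 1.** *For every finite family $\mathcal P$, each problem below is tractable if the stated condition holds, and hard otherwise.*

| Problem | Condition on $\mathcal P$ | Time polynomial in input size and |
|---|---|---|
| Plug, Queue, Onboard | jointly log-concave | $\log(1/\varepsilon)$ |
| Grid | every curve is concave | $1/\varepsilon$ |
| Both | every curve is constant | $\log(1/\varepsilon)$ |

Theorem 1 is the union of Theorems 3, 4, and 5 below.

## 4. Convex Formulation and Algorithms

### 4.1. Representation of the Battery Level

Suppose that a vehicle leaves a station with curve $A$, consumes $b<1$, and reaches a station with curve $B$. In units of recharging time, its battery level changes according to the *transfer map*

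$$g_{A,B,b}(u)=\Psi_B\big(\Phi_A(u)-b\big),\qquad u\in[\Psi_A(b),H_A].$$

This map is strictly increasing, with slopes in $[1/\kappa,\kappa]$.

A *two-stop block* is the following piece of a route. The vehicle arrives empty at the first station, recharges for a time $E$, consumes $b$, recharges at the second station for a time $F$, and then traverses an arc that consumes 1. For $E\in[\Psi_A(b),H_A]$, the block is feasible exactly when

$$g_{A,B,b}(E)+F\ge H_B.\tag{1}$$

**Example 1.** Let $A=B$ equal 1 on $[0,\frac12)$ and $\frac12$ on $[\frac12,1]$. The charging function is concave, with two linear pieces. For $b=\frac14$, the durations $(\frac12,\frac54)$ and $(\frac32,\frac12)$ are feasible. Their midpoint $(1,\frac78)$ is not, because $E=1$ requires $F\ge1$.

**Example 2.** In the usual constant-current constant-voltage (CC-CV) model, a linear phase is followed by an exponential one. Its curve is

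$$P(q)=\alpha\min\{1,(V-q)/\theta\},\qquad V>1,\quad\alpha,\theta>0.$$

Let $\chi(w)=e^w$ for $w\le0$ and $\chi(w)=1+w$ for $w\ge0$, and define $w$ by $\chi(w)=(V-q)/\theta$. Recharging decreases $w$ at the constant rate $\alpha/\theta$, so $w$ is a decreasing affine function of $\Psi_P(q)$. With $h=b/\theta$, driving sends $w$ to

$$
\begin{cases}
\log(e^w+h), & e^w+h\le1,\\
e^w+h-1, & e^w+h\ge1,\ w\le0,\\
w+h, & w\ge0.
\end{cases}
$$

The derivative is continuous and nondecreasing. This function is therefore convex, and the transfer map is concave.

The following proposition explains the difference between the examples.

**Proposition 1.** *If $\mathcal P$ is jointly log-concave, all transfer maps with $A,B\in\mathcal P$ are concave. Otherwise, $g_{A,B,b}$ is not concave for some $A,B\in\mathcal P$ and some rational $b\in(0,1)$.*

*Proof of Proposition 1.* The right derivative of $g_{A,B,b}$ at $u=\Psi_A(q)$ is $A(q)/B(q-b)$. Hence the map is concave if and only if

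$$q\mapsto A(q)/B(q-b)\quad\text{is nonincreasing on }[b,1).\tag{2}$$

If $A$ and $B$ are multiples of $P$ and $\log P$ is concave, then $\log P(q)-\log P(q-b)$ is nonincreasing. This gives (2).

Conversely, suppose that all maps with rational $b\in(0,1)$ are concave. Pointwise limits preserve concavity, so (2) holds for all real $b\in(0,1)$. Taking $B=A$ and $\ell=\log A$ gives

$$\ell(q+b)-\ell(q)\le\ell(q)-\ell(q-b)\qquad(0\le q-b<q+b<1).$$

A bounded midpoint-concave function on an open interval is concave and continuous. Since $\ell$ is also continuous at 0 and 1, every curve is continuous and log-concave on $[0,1]$.

Now let $b\downarrow0$ in (2). The ratio $A/B$ is nonincreasing on $(0,1)$. The same holds for $B/A$, so the ratio is constant. ∎

We use nonconcavity in the following form. If a continuous function $g$ is not concave on an interval, there are interior points $a_0<a_1$ with

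$$g\big((1-x)a_0+xa_1\big)<(1-x)g(a_0)+xg(a_1)\qquad\text{for all }0<x<1.\tag{3}$$

To find them, take a chord between interior points that lies above $g$ somewhere. Then take a maximal open subinterval on which it lies strictly above $g$. For a transfer map, we write

$$z_0=H_B-g(a_0),\qquad z_1=H_B-g(a_1),\tag{4}$$

so that $z_0>z_1$.

### 4.2. Formulation without Additional Integer Variables

Let $\mathcal P$ be jointly log-concave. Fix $P\in\mathcal P$, omit it from subscripts, and write the curve at node $i$ as $\alpha_iP$, with $\alpha_i=0$ outside stations. For $b\in[0,1]$, define

$$
G_b(u)=
\begin{cases}
\kappa\,(u-\Psi(b)), & u<\Psi(b),\\
\Psi(\Phi(u)-b), & u\ge\Psi(b).
\end{cases}
$$

The slopes of $G_b$ lie in $[1/\kappa,\kappa]$ on $(-\infty,H]$, and $G_b$ is constant on $[H,\infty)$. By Proposition 1, it is concave on $\mathbb R$.

A *mixed-integer convex formulation* of a set describes it as the projection of a convex set on which some coordinates are required to be integers.

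**Theorem 2.**

*(a) If $\mathcal P$ is jointly log-concave, the durations $E_i$ allow a route to meet its SoC bounds if and only if the convex system*

$$U_0\le\Psi(q_0),\qquad U_{i+1}\le G_{b_i}(U_i+\alpha_iE_i),\qquad U_{i+1}\ge\Psi(\gamma_{i+1})\qquad(0\le i<n)\tag{5}$$

*has a solution $U$.*

*(b) Otherwise, there is a route with two station visits such that every mixed-integer convex formulation of the feasible durations of $N$ independent copies has at least $N$ integer variables.*

*Proof of Theorem 2.* (a) Define $u_0=\Psi(q_0)$ and $u_{i+1}=G_{b_i}(u_i+\alpha_iE_i)$. As long as these values are nonnegative, $\Phi(u_i)$ is the highest attainable SoC on arrival at $i$. A first negative value means that the battery runs out. Thus the route is feasible exactly when $u_i\ge\Psi(\gamma_i)$ for all $i\ge1$, and then $U=u$ solves (5). Conversely, monotonicity of $G_b$ gives $U_i\le u_i$ for every solution of (5).

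(b) We apply the parity argument of Lubin et al. (2022). Take a two-stop block with a nonconcave transfer map. By (1), (3), and (4), the durations $(a_0,z_0)$ and $(a_1,z_1)$ are feasible, and their midpoint is not. Choosing one of the two for each vehicle gives $2^N$ feasible points whose pairwise midpoints are infeasible. With fewer than $N$ integer variables, two of these points have lifts whose integer coordinates agree modulo 2. The midpoint of those lifts satisfies the formulation, a contradiction. ∎

Part (a) also applies when routes are decisions. In the three-index model of Bongiovanni et al. (2019), with arc variables $x_{ij}^k$, replace the SoC variables by $U_i^k\in[0,H]$ and transform the initial and final bounds by $\Psi$. The battery constraints become

$$U_j^k\le G_{b_{ij}}(U_i^k+\alpha_iE_i^k)+(\kappa+1)H(1-x_{ij}^k).\tag{6}$$

Since $G_b\ge-\kappa H$ on $[0,\infty)$, Constraint (6) is inactive when $x_{ij}^k=0$. The model is exact and has no new integer variable.

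A linear version is also available. For an integer $J\ge 1$, cut $[0,H]$ at the multiples of $H/J$ and wherever the slope of $G_b$ crosses a multiple of $\kappa/J$. The interpolant has $O(J)$ pieces and lies below $G_b$ by at most $\kappa H/J^2$. It replaces (6) by $O(J)$ linear inequalities whose solutions are all feasible for the true curve. Shifting it upward by $\kappa H/J^2$ gives a relaxation.

### 4.3. Algorithms

**Theorem 3.** *Under the conditions of Theorem 1, the five problems are tractable within the stated running times.*

The proof uses two numerical lemmas, proved in the appendices.

**Lemma 1.** *Let $F$ be concave and $\Lambda$-Lipschitz on $[0,R]$, where $\Lambda,R$ are positive integers, and suppose that $F$ can be evaluated in polynomial time. For rational $\delta\in(0,1)$, there is a concave piecewise-linear function $\hat F$ with rational data and $F\le\hat F\le F+\delta$. Its pieces lie on a uniform grid of $\lceil8\Lambda R/\delta\rceil$ cells. Any one piece can be computed in time polynomial in the encoding length of the data.*

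**Lemma 2.** *In the setting of Theorem 2(a), let $D$ be a common denominator of $q_0$, the $b_i$, and the $\gamma_i$. Suppose that $U$ and $E\ge0$ violate each inequality in (5) by at most*

$$\delta<\frac{\varepsilon}{2\bar p\,(n+2)\,\kappa^{2n}D}.$$

*Then the durations $E$ meet all SoC bounds when the curves are multiplied by $1+\varepsilon$.*

*Proof of Theorem 3.*

**Plug, Queue, and Onboard.** We may assume that the $\alpha_i$ are rational. Otherwise, round them up by a factor of at most $1+\varepsilon/3$ and use tolerance $\varepsilon/3$.

In Queue and Onboard, the constraints that do not involve the battery define a rational polytope $\Pi$ in $(T,E)$.

For Plug, cut the time axis at all arrivals and departures into *elementary intervals*. In an interval of length $\Delta$, let $y_k$ be the time for which vehicle $k$, present at station $s$, draws power. Necessarily $0\le y_k\le\Delta$ and $\sum_ky_k\le c_s\Delta$. These conditions are also sufficient: fill the plugs one after another, wrapping around at the end of the interval (McNaughton, 1959). Each $E_i$ is a sum of such variables, so we again obtain a rational polytope $\Pi$.

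Choose $\delta$ of polynomial encoding length that satisfies Lemma 2 for all routes. Put $R=\lceil1/p\rceil\ge H$, and apply Lemma 1 to each $G_{b_i}$ on $[0,R]$. Form a linear program from $\Pi$ and the constraints

$$0\le Y_i\le R,\qquad Y_i\le U_i+\alpha_iE_i,\qquad U_{i+1}\le\hat G_{b_i}(Y_i).$$

Add the bounds on $U$ in (5), each relaxed by at most $\delta$ to a rational number.

By Theorem 2(a), every feasible plan gives a solution of the same cost, with $Y_i=\min\{R,U_i+\alpha_iE_i\}$. Conversely, every solution violates (5) by at most $\delta$. By Lemma 2, it gives an $\varepsilon$-feasible plan.

The program has exponentially many inequalities, each of polynomial encoding length. To separate a point, check the explicit constraints and then the piece of $\hat G_{b_i}$ whose cell contains $Y_i$. For a rational polyhedron whose inequalities have polynomial encoding length, polynomial-time separation implies polynomial-time exact linear optimization, including detection of emptiness (Grötschel et al., 1988, Theorem 6.4.9). This proves the first row of the table.

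**Grid.** The curves are concave and piecewise Lipschitz, and hence have a common integer Lipschitz constant $\Lambda\ge1$. Put $\eta=\varepsilon p/4$. Lemma 1 gives concave functions $\hat P_s$ with $O(1/\varepsilon)$ linear pieces and $P_s+\eta\le\hat P_s\le P_s+2\eta$.

Split each elementary interval shorter than $1/p$ into $O(1/\varepsilon)$ *short steps* of length at most $\eta/(\Lambda\bar p)$. Keep every other interval as one *long step*. Consider the linear program with one constant power $r\ge0$ per vehicle and step of a visit, subject to the SoC bounds and grid limits. On short steps, also impose

$$r\le\min\{\bar p,\hat P_s(q)\},$$

where $q$ is the SoC at the start of the step.

At power at most $\bar p$, the value of $P_s$ changes by at most $\eta$ during a short step. Averaging a feasible plan over each step therefore gives a solution of the program. Conversely, a solution satisfies

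$$r\le P_s(q(t))+3\eta\le(1+\varepsilon)P_s(q(t))$$

throughout each short step. On a long step the SoC rises by at most 1, so $r\le p$ automatically.

**Both.** Round the constants $P_s$ up to rationals within a factor $1+\varepsilon$. In each elementary interval, the average powers at station $s$ satisfy

$$0\le r_k\le P_s,\qquad \sum_kr_k\le\min\{c_sP_s,L_s\}.\tag{7}$$

Solve the linear program formed by (7) and the SoC bounds. A vertex of (7) has at most one coordinate strictly between 0 and $P_s$, and hence at most $c_s$ nonzero coordinates. In polynomial time, write each average as a convex combination of vertices. Running these vertices in succession for the corresponding fractions of the interval gives the required plan. ∎

## 5. Hardness of All Remaining Cases

In this section, constants hidden in $O(\cdot)$ are independent of the instance and of the small parameters $\eta$ and $\varepsilon$. Each reduction uses finitely many rational constants determined by $\mathcal P$, so no computability assumption is needed.

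### 5.1. Fleets Sharing Plugs or Power

We use the following result on bounded three-dimensional matching (Petrank, 1994). There are constants $M\ge1$ and $\vartheta\in(0,1)$ for which the following is NP-hard. Given $N\le M\nu$ triples on $3\nu$ elements, distinguish the case where $\nu$ triples are pairwise disjoint from the case where at most $(1-\vartheta)\nu$ are. We may assume $N\ge\nu$.

**Theorem 4.** *Each of Plug, Queue, Grid, and Both is hard when its condition in Theorem 1 fails. This holds with at most two stations and at most five station visits per vehicle.*

*Proof of Theorem 4.*

**Step 1: a nonconcave map between two shared resources.** A *bottleneck with effective curve $A$* is a station of one of two kinds:

- it has curve $A$, one plug, and no grid limit; or
- it has any curve, unlimited plugs, and grid limit $p$, in which case $A\equiv p$.

Call $\Psi_A(q)$ the *level* of a vehicle at such a station. During an interval of length $\Delta$, an $\varepsilon$-feasible plan raises the levels by at most $(1+\varepsilon)\Delta$ in total. Conversely, any increments of total at most $\Delta$ that fit in the batteries can be supplied feasibly, one vehicle after another and in any order.

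We choose two bottlenecks, named after their effective curves $A$ and $B$, and a *leg* from the first to the second.

- *Plug and Queue.* Take $A,B,b$ from Proposition 1 and use bottlenecks of the first kind. The leg consumes $b$, and $g=g_{A,B,b}$.
- *Both.* Let $P\in\mathcal P$ be nonconstant. The family consisting of $P$ and the constant $p$ is not jointly log-concave. Apply Proposition 1 to this family and proceed in the same way. Both members are effective curves of available bottlenecks.
- *Grid.* Let $P\in\mathcal P$ be nonconcave, and put $\varphi_t(q)=\Phi_P(\Psi_P(q)+t)$. For $q<1$, we have $(\varphi_t(q)-q)/t\to P(q)$ as $t\downarrow0$. Hence $\varphi_t$ is not concave on $[0,\Phi_P(H_P-t)]$ for some rational $t\in(0,H_P)$. Use one bottleneck of the second kind as both $A$ and $B$. The leg consumes nothing and consists of a stay of length $t$ at a station with curve $P$ and no limits. Put $g(u)=\varphi_t(\min\{pu,1\})/p$.

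In the first two cases, extend $g$ to $[0,\infty)$ by constants on both sides. In every case, $g$ is nondecreasing and Lipschitz. It is strictly increasing and nonconcave on an interval contained in $[0,H_A]$. Choose $a_0<a_1$ inside that interval as in (3), and define $z_0>z_1$ by (4).

A vehicle leaving $A$ at level $u\ge a_0$ can reach $B$ at level $g(u)$. In an $\varepsilon$-feasible plan, a vehicle leaving at any level $u$ reaches $B$ at level at most $g(u)+O(\varepsilon)$. Put $d=a_1-a_0$ and

$$f(x)=\frac{g(a_0+dx)-g(a_0)}{z_0-z_1}.$$

Then $f$ is continuous, $f(0)=0$, $f(1)=1$, and $f(x)<x$ on $(0,1)$.

**Step 2: the instance.** For a constant $\eta>0$ chosen below, fix rationals $q_0,\Delta,Z_0,Z_1$ with

$$\Psi_A(q_0)\in[a_0,a_0+\eta],\qquad \Delta\in[d/3,d/3+\eta],\qquad Z_j\in[z_j,z_j+\eta].$$

Give the elements $e$ pairwise disjoint time intervals $I_e$ of length $\Delta$. Each triple $S$ has a vehicle with initial SoC $q_0$. It stays at $A$ during the three intervals $I_e$ with $e\in S$, and consumes nothing before the last of them. It then traverses the leg.

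All vehicles stay at $B$ during a common later interval of length

$$(N-\nu)Z_0+\nu Z_1.$$

Each then traverses an arc that consumes 1, so it must leave $B$ full. All $\gamma_i$ are zero.

For Queue, enforce each stay by serving a request at the station's location immediately before it and another immediately after it, with zero-width time windows. Use any plug order that is consistent with the order of the intervals.

**Step 3: a perfect matching gives a feasible plan.** Give $I_e$ to the matched triple containing $e$. The $\nu$ matched vehicles leave $A$ at level at least $a_1$, and the others at level at least $a_0$. At $B$, they need increments of at most $z_1$ and $z_0$, respectively. These fit in the final interval.

**Step 4: an $\varepsilon$-feasible plan gives a large matching.** Write the increment of vehicle $S$ during $I_e$ as $(1+\varepsilon)\Delta x_{e,S}$, and put $x_S=\frac13\sum_{e\in S}x_{e,S}$. Then

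$$\sum_{S\ni e}x_{e,S}\le1,\qquad 0\le x_S\le1,\qquad \sum_Sx_S\le\nu.\tag{8}$$

Vehicle $S$ leaves $A$ at level at most $a_0+dx_S+O(\eta+\varepsilon)$. At $B$, it therefore needs an increment of at least

$$z_0-(z_0-z_1)f(x_S)-O(\eta+\varepsilon).$$

The final interval supplies at most $Nz_0-\nu(z_0-z_1)+O(\eta+\varepsilon)N$. Since $N\le M\nu$, summing over the vehicles gives

$$\sum_Sf(x_S)\ge(1-\xi)\nu,\qquad \xi=O(\eta+\varepsilon).\tag{9}$$

Put $\zeta=\vartheta/(2M)$ and

$$\mu=\min\{x-f(x):\zeta\le x\le5/6\}>0.$$

By (8) and (9), the nonnegative numbers $x_S-f(x_S)$ sum to at most $\xi\nu$. Thus at most $\xi\nu/\mu$ triples have $x_S\in[\zeta,5/6]$. The triples with $x_S<\zeta$ contribute at most $\vartheta\nu/2$ to the sum in (9). The number of triples with $x_S>5/6$ is therefore at least

$$\big(1-\xi-\xi/\mu-\vartheta/2\big)\nu.$$

This exceeds $(1-\vartheta)\nu$ for sufficiently small constants $\eta$ and $\varepsilon$. Each such triple has $x_{e,S}>1/2$ for all three of its elements. By (8), these triples are pairwise disjoint. ∎

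When $\mathcal P$ consists of one curve that is not log-concave, the bottlenecks may be the same station. Plug is then hard for a single depot with a single plug.

### 5.2. One Vehicle Recharging with Passengers on Board

The E-ADARP forbids recharging with passengers on board. Without this rule, ride-time limits couple the station visits of a single route, and the same boundary appears.

**Theorem 5.** *If $\mathcal P$ is not jointly log-concave, Onboard is hard.*

*Proof of Theorem 5.* We reduce from 3-SAT. Take a nonconcave transfer map $g=g_{A,B,b}$ with rational $b$, extended by constants as above. Choose $a_0,a_1,z_0,z_1$ as in (3) and (4), and put

$$d=\min\{a_1-a_0,\ z_0-z_1\},\qquad \beta=(H_A-d)/3>0.$$

**Step 1: the route.** The first part of the route contains a two-stop block for each variable $v$, with durations $(E_v,F_v)$. The second part contains another such block for each variable, with durations $(E'_v,F'_v)$.

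The second part also contains a block for each clause. This block consists of three visits to the station with curve $A$, one per literal, with no consumption between them. It ends with an arc that consumes 1.

The vehicle starts empty, and all $\gamma_i$ are zero. Every block ends by consuming 1, so every block is entered empty. A clause block is thus feasible exactly when its durations sum to at least $H_A=3\beta+d$.

We impose the following constraints, where $W$ denotes the duration of a clause visit:

$$
\begin{aligned}
E_v+E'_v&\le a_0+a_1, & F_v+F'_v&\le z_0+z_1,\\
E_v+W&\le a_1+\beta\quad\text{for literal }v,\qquad & F_v+W&\le z_0+\beta\quad\text{for literal }\neg v.
\end{aligned}\tag{10}
$$

Each right-hand side is rounded up to a rational by at most a constant $\eta>0$.

**Step 2: enforcing (10) by passengers.** Let travel times equal consumptions, and let service times be zero. Number the station visits $1,2,\dots$ along the route. Choose an integer $\Theta$ larger than one plus twice the largest right-hand side in (10).

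A visit $i$ in the first part must end by time $i\Theta$. This is enforced by the window of an auxiliary request served immediately after it at the same location. A visit $j$ in the second part may not start before $j\Theta$. All other windows cover the whole horizon.

Each constraint in (10) bounds by some $c$ the total duration of a visit $i$ in the first part and a visit $j$ in the second. Add a passenger who boards immediately before $i$, alights immediately after $j$, and has maximum ride time $(j-i)\Theta+c$. Give the vehicle enough seats for all passengers.

This passenger rides for at least $(j-i)\Theta$ plus the two durations, so the constraint is enforced. Conversely, suppose that (10) holds. Let each first-part visit $i$ end at $i\Theta$ and each second-part visit $j$ start at $j\Theta$, and let passengers board and alight exactly when the visits start and end. The choice of $\Theta$ leaves enough travel time, and all ride-time limits hold.

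**Step 3: a satisfying assignment gives a feasible plan.** If $v$ is true, take $(E_v,F_v)=(a_0,z_0)$ and $(E'_v,F'_v)=(a_1,z_1)$. If $v$ is false, exchange the two pairs. Take $W=\beta+d$ for true literals and $W=\beta$ for false ones. Then (10) holds and every block is feasible.

**Step 4: an $\varepsilon$-feasible plan gives a satisfying assignment.** By (10), all durations are bounded by a constant. The two blocks of $v$ therefore satisfy

$$g(E_v)+F_v\ge H_B-O(\varepsilon),\qquad g(E'_v)+F'_v\ge H_B-O(\varepsilon).$$

If $E_v\in[a_0,a_1]$, adding these inequalities and using (10) gives

$$g(E_v)+g(a_0+a_1-E_v)\ge g(a_0)+g(a_1)-O(\eta+\varepsilon).$$

Put $\zeta=d/(8\kappa)$. By (3) and compactness, the left-hand side is smaller than $g(a_0)+g(a_1)$ by at least a positive constant whenever $E_v\in[a_0+\zeta,a_1-\zeta]$. For small $\eta$ and $\varepsilon$, only two cases remain:

- $E_v>a_1-\zeta$, in which case we set $v$ to false;
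- $E_v<a_0+\zeta$, in which case we set $v$ to true. Here $F_v\ge z_0-\kappa\zeta-O(\varepsilon)$.

By (10), every false literal has $W\le\beta+d/8+O(\eta+\varepsilon)$. A clause with three false literals would reach a level of at most $3\beta+3d/8+O(\eta+\varepsilon)$, even at the increased power. For small constants $\eta$ and $\varepsilon$, this is less than $H_A$. Hence every clause is satisfied. ∎

### 5.3. The Impact on Standard Battery Models

**Piecewise linearization.** A nonlinear piecewise-linear charging function has a power curve with an interior jump. Such a curve is neither concave nor log-concave, so all five problems are hard. The CC-CV curve of Example 2 is concave and hence log-concave. For this curve, Plug, Queue, Onboard, and Grid are tractable. Every nonlinear piecewise-linear approximation of its charging function, however fine, makes these four problems hard.

**Slow and fast chargers.** Suppose that two chargers have different power ratings and share a tapering phase, so that their curves are $\min\{\alpha_j,(V-q)/\theta\}$ and coincide near $q=1$. If these curves are distinct, they are concave but not proportional. Sharing a grid connection is then tractable, and sharing plugs is hard. The opposite occurs for the single curve $P(q)=e^{-q}$.

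**Measured curves.** Suppose that each $P_s$ satisfies $P_s\le\hat P_s\le\rho P_s$ for a jointly log-concave family $\{\hat P_s\}$ that can be evaluated efficiently. Applying Theorem 3 to that family solves Plug, Queue, and Onboard with power increased by at most a factor $\rho(1+\varepsilon)$. A small departure from the criterion thus costs only a small amount of extra power.

**Nonlinear discharging.** Suppose that driving depletes the battery according to $dq/dx=-C(q)$, where $x$ is the distance driven and $C$ is a curve. The remaining range $\int_0^q dy/C(y)$ then decreases linearly with distance. At station $s$, it increases at a rate of at most $P_s(q)/C(q)$. With the data expressed in normalized range, the first row of Theorem 1 applies unchanged. Its condition is that *range gained per minute, as a function of remaining range, is jointly log-concave*.

## 6. Conclusion and Extensions

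We have determined which power curves allow efficient scheduling on given routes. The conditions are joint log-concavity when time is scarce, concavity when power is scarce, and constancy when both are. The linear recharging of the E-ADARP is thus the only model that remains tractable under both limits. Without grid limits, its time-based representation of the battery extends to every jointly log-concave family, including the CC-CV model, without new integer variables.

The choice of routes remains NP-hard, and we have not tested formulation (6) computationally. A comparison with piecewise-linear models is a natural next step. Three theoretical questions also remain. The first is the exact increase in power at which a hard family becomes tractable. The second is whether Grid can be solved in time polynomial in $\log(1/\varepsilon)$. The third is the complexity of Onboard with a fixed number of seats, since the reduction in Theorem 5 lets this number grow.

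## References

Bongiovanni, C., Geroliminis, N., & Kaspi, M. (2022). A ride time-oriented scheduling algorithm for dial-a-ride problems. arXiv:2211.07347.

Bongiovanni, C., Kaspi, M., & Geroliminis, N. (2019). The electric autonomous dial-a-ride problem. *Transportation Research Part B*, 122, 436–456.

Desaulniers, G., Errico, F., Irnich, S., & Schneider, M. (2016). Exact algorithms for electric vehicle-routing problems with time windows. *Operations Research*, 64, 1388–1405.

de Weerdt, M., Albert, M., Conitzer, V., & van der Linden, K. (2018). Complexity of scheduling charging in the smart grid. *Proceedings of IJCAI 2018*. Earlier version: arXiv:1709.07480.

Froger, A., Jabali, O., Mendoza, J. E., & Laporte, G. (2022). The electric vehicle routing problem with capacitated charging stations. *Transportation Science*, 56, 460–482.

Froger, A., Mendoza, J. E., Jabali, O., & Laporte, G. (2019). Improved formulations and algorithmic components for the electric vehicle routing problem with nonlinear charging functions. *Computers & Operations Research*, 104, 256–294.

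Grötschel, M., Lovász, L., & Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Klein, P. S., & Schiffer, M. (2022). Electric vehicle charge scheduling with flexible service operations. arXiv:2201.03972.

Lam, E., Desaulniers, G., & Stuckey, P. J. (2022). Branch-and-cut-and-price for the electric vehicle routing problem with time windows, piecewise-linear recharging and capacitated recharging stations. *Computers & Operations Research*, 145, 105870.

Lee, C. (2021). An exact algorithm for the electric-vehicle routing problem with nonlinear charging time. *Journal of the Operational Research Society*, 72, 1461–1485.

Löbel, F., Borndörfer, R., & Weider, S. (2024). Electric bus scheduling with non-linear charging, power grid bottlenecks, and dynamic recharge rates. arXiv:2407.14446.

Lubin, M., Vielma, J. P., & Zadik, I. (2022). Mixed-integer convex representability. *Mathematics of Operations Research*, 47, 720–749.

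McNaughton, R. (1959). Scheduling with deadlines and loss functions. *Management Science*, 6, 1–12.

Montoya, A., Guéret, C., Mendoza, J. E., & Villegas, J. G. (2017). The electric vehicle routing problem with nonlinear charging function. *Transportation Research Part B*, 103, 87–110.

Petrank, E. (1994). The hardness of approximation: Gap location. *Computational Complexity*, 4, 133–157.

Schaden, B., Jatschka, T., Limmer, S., & Raidl, G. R. (2021). Smart charging of electric vehicles considering SOC-dependent maximum charging powers. *Energies*, 14, 7755.

Su, Y., Dupin, N., Parragh, S. N., & Puchinger, J. (2022). A branch-and-price algorithm for the electric autonomous dial-a-ride problem. arXiv:2206.13496.

## Appendix A. Rational Approximation of a Concave Function

*Proof of Lemma 1.* Let $\Delta=R/\lceil8\Lambda R/\delta\rceil$ and $\lambda=\delta/(8R^2)$. At each grid point $k\Delta$, use a fixed evaluation procedure to obtain a rational $v_k$ within $\lambda\Delta^2/2$ of

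$$F(k\Delta)-\lambda(k\Delta)^2+\delta/2.$$

Let $\hat F$ interpolate these values.

In $v_{k-1}-2v_k+v_{k+1}$, the function $F$ contributes at most 0, the quadratic term contributes $-2\lambda\Delta^2$, and rounding contributes at most $2\lambda\Delta^2$. Hence $\hat F$ is concave.

The interpolation error of $F$ is at most $\Lambda\Delta\le\delta/8$. The quadratic term is at most $\delta/8$ in absolute value, and the rounding error is at most $\delta/16$. Thus $|\hat F-F-\delta/2|\le5\delta/16$, which gives the stated bounds. Computing one piece requires two evaluations of $F$. ∎

## Appendix B. Removing Numerical Violations

*Proof of Lemma 2.* Write $w_k=\alpha_kE_k$. Under the increased power, the recursion in the proof of Theorem 2(a) becomes

$$u_0=\Psi(q_0),\qquad u_{k+1}=G_{b_k}\big(u_k+(1+\varepsilon)w_k\big).$$

Suppose that a bound fails, and let $j\ge1$ be the first node with $v:=\Psi(\gamma_j)-u_j>0$. Let $i\le j$ be the smallest index such that $u_k+(1+\varepsilon)w_k<H$ for all $i\le k<j$. Then either $i=0$ or the vehicle leaves node $i-1$ full. Put

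$$h_k=u_k-U_k,\qquad W=\sum_{k=i}^{j-1}w_k.$$

We have $h_i\ge-\delta$. For $i=0$, this follows from the initial bound. Otherwise, it follows because $u_i$ is the maximum of $G_{b_{i-1}}$.

For $i\le k<j$, the slope bounds on $G_{b_k}$ give

$$h_{k+1}\ge\lambda_k(h_k+\varepsilon w_k)-\delta.$$

Here $\lambda_k=1/\kappa$ if $h_k+\varepsilon w_k\ge0$, since both arguments of $G_{b_k}$ are then below $H$, and $\lambda_k=\kappa$ otherwise. Iterating yields

$$h_j\ge\varepsilon\kappa^{-n}W-(n+1)\kappa^n\delta.$$

On the other hand, $U_j\ge\Psi(\gamma_j)-\delta$ gives $h_j\le\delta-v$. Since $\varepsilon\kappa^{-n}\le1$, it follows that

$$v+W\le(n+2)\kappa^{2n}\delta/\varepsilon.\tag{11}$$

Let $q_j$ be the SoC on arrival at $j$, counted as negative if the battery runs out. Then $0<\gamma_j-q_j\le\bar pv$. If $u_j\ge0$, this holds because $\Phi$ is $\bar p$-Lipschitz. If $u_j<0$, it follows from $q_j\ge\bar pu_j$ and $\gamma_j\le\bar p\Psi(\gamma_j)$.

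The energy received at nodes $i,\dots,j-1$ is at most $2\bar pW$. Subtracting this energy from $q_j$ leaves either $q_0$ or 1, minus a sum of arc consumptions. The result is a multiple of $1/D$ that is strictly below $\gamma_j$. By (11),

$$\frac1D\le\bar pv+2\bar pW\le\frac{2\bar p\,(n+2)\kappa^{2n}\delta}{\varepsilon}<\frac1D,$$

a contradiction. ∎
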